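\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\bar{\ve{x}}}
\newcommand{\xs}{\ve{x}^*}
\newcommand{\ai}{\ve{a}_i^T}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{argmin}
\makeatletter
\renewcommand*{\ALG@name}{Method}
\makeatother

\title[Tall systems with slightly random corruptions]{Multiple Round Methods for Arbitrary Tall Linear Systems with Slightly Random Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
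We consider an $m\times n$ linear system in which at most $s$ entries of the right-hand side are corrupted. In the worst case it is NP-hard to satisfy even a small fraction of the equations. We show that a little randomness in the corruptions makes the problem tractable for every sufficiently tall matrix. Let an adversary choose the matrix and the positions and values of the corruptions, and let each corruption then be cancelled independently with probability $\delta$. A variable metric Kaczmarz method satisfies, to $L$ bits of accuracy, all but $O((s+n\log^3(mL))/\delta)$ equations in expectation. If the corruptions instead receive independent uniform signs, a second method misses only $O(\sqrt{mn}\log^2(mL))$ uncorrupted equations in expectation, however many are corrupted. Both methods use $\mathrm{poly}(m,L)$ arithmetic operations. For every matrix in general position with $m\ge n\,\mathrm{polylog}(mL)$, they recover the solution from a constant fraction of corruptions in the first model (for fixed $\delta$), and from any fixed fraction below one in the second. The conditioning of the matrix enters only through $L$, logarithmically.
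\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\R^{m\times n}$ with $m\gg n$, and suppose that we observe $\ve b=A\xs+\ve b_C$, where $\ve b_C$ has at most $s$ nonzero entries of arbitrary size. Such errors arise when sensors fail or when a real codeword is damaged in transmission. Suppose that the rows of $A$ are in \emph{general position}, meaning that any $n$ of them are linearly independent. Then $\ve b$ determines $\xs$ whenever $2s\le m-n$. We ask when $\xs$ can be computed efficiently with no further assumption on $A$.

This is a planted form of the maximum feasible subsystem problem, \texttt{MAX-FS}, which is NP-hard \cite{AK}. Even if $99\%$ of the equations of a system can be satisfied, it is NP-hard to satisfy $1\%$ of them \cite{GR}. For rows in general position, solving random $n\times n$ subsystems tolerates a corrupted fraction of order $\log(m)/n$ in polynomial time. See \cite{HM} for the related problem of robust subspace recovery.

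Haddock and Needell \cite{HN} approached the problem through the randomized Kaczmarz method \cite{SV}, which repeatedly picks a row $\ai$ and sets
\[
\ve x\leftarrow \ve x+\frac{b_i-\ai\ve x}{\|\ve a_i\|^2}\,\ve a_i .
\]
They run several rounds of this iteration and remove the equations with the largest residuals. Their guarantee needs a round that meets no corrupted equation, and so it decays exponentially in $s/m$ times the length of a round. They observe that the dependence between rounds prevents an analysis of the variant that removes equations as it goes.

Known guarantees for a constant fraction of corruptions are of two kinds. The first kind asks that $A$ remain well conditioned when many rows are deleted. It includes $\ell_1$ decoding \cite{CT} and the quantile Kaczmarz methods \cite{HNRS,Ste}; recent developments include \cite{SHR,BCC}. The second kind allows arbitrary rows, but requires the corruptible positions to be chosen independently with probability below $1/2$ \cite{CKMY,DPT}. In both cases the uncorrupted rows outweigh the corrupted ones in every direction. Neither applies when the faulty sensors are precisely those that measure some direction well, and the other sensors see that direction only faintly.

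\subsection{Contribution}
We allow the matrix, the positions and the sizes of the corruptions to be adversarial. We ask only that no corruption be certain in advance. It is enough, for example, that each is cancelled, or has its sign flipped, with a small probability $\delta$. Below, $\widetilde O$ hides powers of $\log(mL)$, where $L$ is the number of bits of accuracy.

Theorem~\ref{thm:one} gives a multiple round Kaczmarz method with removal that satisfies all but $O(s/\delta)+\widetilde O(n/\delta)$ equations in expectation. Theorem~\ref{thm:two} treats uniformly random signs, and loses only $\widetilde O(\sqrt{mn})$ uncorrupted equations for any $s$. Corollary~\ref{cor} deduces recovery of $\xs$ for every sufficiently tall matrix in general position. To our knowledge these are the first polynomial time guarantees for a constant fraction of adversarially placed corruptions that need only general position and at most one random bit per corruption.

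There are two new ingredients. One is a step that \emph{loses} confidence in the direction of a badly violated equation, which keeps a local majority of corrupted rows from capturing the iterate. The other is a rule for reusing equations, under which the rounds behave as if the corruptions had been drawn afresh.

The remaining tools are borrowed. Our steps combine the recursive least squares update with Shor's space dilation \cite{Shor}. The potential arguments follow the online Newton step and exponential weights \cite{HAK}, and log-concave densities were used for search with corrupted feedback in \cite{PPS}. Adding noise so that data can be reused is familiar from adaptive data analysis \cite{DFH}, and our schedule is the binary counter of \cite{BS}. Semi-random models of a similar kind were studied for unique games in \cite{KMM}.

\subsection{Notation}
Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\|\ve v\|_H^2=\ve v^TH\ve v$, and $[m]=\{1,\dots,m\}$. The letters $C,c$ denote positive absolute constants, and $\log$ has base two. We count operations on real numbers.

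Throughout, $A$ has rank $n$ and unit rows $\ai$. Both $A$ and $\xs$ are deterministic, and a bound $R\ge\|\xs\|$ is known. The vector $\ve b_C=(\epsilon_1,\dots,\epsilon_m)$ is random, and its support $I$ always satisfies $|I|\le s$. Equations outside $I$ are \emph{clean}. For a tolerance $\xi>0$, put
\[
\miss(\ve x)=\big|\{i\notin I:\ |\ai\ve x-b_i|>\xi\}\big|,\qquad L=\max\{2,\lceil\log(R/\xi)\rceil\}.
\]
The parameters of our methods are
\[
T=mL,\quad M=T^4,\quad J=\lfloor\log T\rfloor+1,\quad N=\Big\lfloor\frac{m}{36J}\Big\rfloor,\quad D=1+7n\ln M.
\]
We assume that $m\ge C_0n\log^2(mL)$ for a large constant $C_0$. Otherwise the bounds in Theorems~\ref{thm:one} and~\ref{thm:two} exceed $m$, and the method may simply return $\ve 0$. In particular $m$ is large, $N\ge m/(72J)$, and $D/N$ is small. We write $\low(t)$ for the largest power of two dividing $t$.

\section{A variable metric approach for corrupted systems}

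We begin with the two models. Let $\epsilon_{-i}$ denote the entries of $\ve b_C$ other than the $i$th.

\begin{definition}
Let $0<\delta\le1$. The vector $\ve b_C$ is \emph{$\delta$-uncertain} if for every $i$, every $\theta>0$ and both choices of sign, almost surely
\begin{equation}\label{eq:unc}
\PP\big[\,0<\pm\epsilon_i\le\theta\mid\epsilon_{-i}\big]\le(1-\delta)\,\PP\big[\,|\epsilon_i|\le\theta\mid\epsilon_{-i}\big].
\end{equation}
It is \emph{sign-symmetric} if negating any one entry leaves its law unchanged.
\end{definition}

Any fixed $s$-sparse vector becomes $\delta$-uncertain if each entry is independently set to zero with probability $\delta$, or negated with probability $\delta\le1/2$. Independence is not required: \eqref{eq:unc} holds whenever $\PP[\epsilon_i=0\mid\epsilon_{-i}]\ge\delta$. Any fixed vector becomes sign-symmetric if its entries receive independent uniform signs.

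For each row we keep an interval $[\mu_i-h_i,\mu_i+h_i]$, which we call \emph{correct} if it contains $\ai\xs$. The intervals determine
\begin{equation}\label{eq:state}
H=\frac1m\sum_{i}\frac{\ve a_i\ai}{h_i^2},\qquad
\xb=\argmin_{\ve x}\sum_i\frac{(\ai\ve x-\mu_i)^2}{h_i^2},\qquad
w_i=\|\ve a_i\|_{H^{-1}},\qquad \rho_i=\frac{w_i}{M^4}.
\end{equation}
We call $w_i$ the \emph{width} of row $i$. Since $H\succeq\ve a_i\ai/(mh_i^2)$, we have $w_i\le\sqrt m\,h_i$. Least squares is an orthogonal projection, so if all intervals are correct, then
\begin{equation}\label{eq:K}
\xs\in K:=\{\ve x:\|\ve x-\xb\|_H\le1\}\qquad\text{and}\qquad|\ai(\xb-\xs)|\le w_i\ \text{ for all } i.
\end{equation}

Each round consists of one \emph{sweep} over a set $P$ of rows. To \emph{read} row $i$ means to obtain $y=b_i+\rho_i\zeta$, where $\zeta$ is uniform on $[-1,1]$ and is then forgotten. A sweep maintains a point $\ve x$ and an uncertainty $\sigma_i$ for each $\ai\ve x$. At any moment, the unfinished rows are
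\[
U=\{i\in P:\ i\text{ has not been read in this sweep, and }\sigma_i>M\rho_i\}.
\]

\begin{algorithm}[ht]
\caption{Kaczmarz Sweep}\label{sweep}
\begin{algorithmic}[1]
\State $\ve x=\xb$, $\Sigma=H^{-1}$, $\eta=\delta/25$; at all times $\sigma_i=\|\ve a_i\|_\Sigma$
\State draw $k$ uniformly from $\{0,\dots,N-1\}$
\For{$j=1,\dots,k$}
\State draw $i$ uniformly from $[m]$
\If{$i\in U$}
\State read $y$ from row $i$, and set $q=(y-\ai\ve x)/\sigma_i$, $\ve d=\Sigma\ve a_i/\sigma_i$
\If{$|q|\le2$}\ $\ve x\leftarrow\ve x+\frac{\eta}{1+\eta}q\,\ve d$, \ $\Sigma\leftarrow\Sigma-\frac{\eta}{1+\eta}\ve d\ve d^T$ \Comment{accept}
\Else\ $\Sigma\leftarrow\Sigma+\ve d\ve d^T$ \Comment{reject}
\EndIf
\EndIf
\EndFor
\State \textbf{return} $\ve x$, $U$
\end{algorithmic}
\end{algorithm}

An accepted step of Method~\ref{sweep} is a relaxed Kaczmarz projection in the metric $\Sigma^{-1}$, and it slightly reduces $\sigma_i$. A rejected step doubles $\sigma_i^2$. If $\ai\ve x$ is far from $\ai\xs$, then even a corrupted row is rejected with probability at least $\delta$, and these rejections outweigh the misleading acceptances.

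For sign-symmetric corruptions we use a \emph{density sweep}, which draws and reads rows in the same way. It maintains a log-concave density $\pi$, initially uniform on $K$. On reading $y$ from row $i$ it sets
\begin{equation}\label{eq:ew}
\pi(\ve z)\ \propto\ \pi(\ve z)\exp\big(-\eta|y-\ai\ve z|/\sigma_i\big),\qquad\eta=\sqrt{D/N}.
\end{equation}
Let $\ve z_\pi$ be the mean of $\pi$, and let $d_i=\E_{\ve z\sim\pi}|\ai(\ve z-\ve z_\pi)|$. At the start and after each update, the sweep computes by sampling a point $\ve x$ and numbers $\sigma_i$ such that, with probability at least $1-1/M$,
\begin{equation}\label{eq:acc}
|\ai(\ve x-\ve z_\pi)|\le d_i\le\sigma_i\le2d_i\qquad\text{for all } i.
\end{equation}

Both sweeps rely on the randomness of the corruptions they read. A sweep gains only $O(\log M)$ bits, so reading each equation once would require on the order of $nL$ equations. Method~\ref{main} reuses them instead.

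\begin{algorithm}[ht]
\caption{Multiple Rounds with Removal and Reuse}\label{main}
\begin{algorithmic}[1]
\State $S=\emptyset$; \ for all $i$, $\mu_i=0$, $h_i=R$, $\mathrm{wake}_i=1$, $\mathrm{cap}_i=\infty$
\State draw $\tau$ uniformly from $[T]$
\For{$t=1,\dots,\tau$}
\State compute \eqref{eq:state}, and set $P=\{i\notin S:\ \mathrm{wake}_i\le t,\ \xi<w_i\le\mathrm{cap}_i\}$
\For{$i\in P$} \Comment{test}
\State draw $\theta$ uniformly from $[Mw_i,2Mw_i]$
\State \textbf{if} $|b_i-\ai\xb|>\theta$ \textbf{then} move $i$ from $P$ to $S$
\EndFor
\State run a sweep on $P$, obtaining $\ve x$ and $U$
\For{$i\in P$}
\If{$i$ was read}\ $\mathrm{cap}_i=w_i/M^7$ \Comment{wait}
\ElsIf{$i\in U$}\ $\mathrm{wake}_i=t+\low(t)$ \Comment{sleep}
\Else\ $\mu_i=\ai\ve x$, $h_i=w_i/M^2$ \Comment{narrow}
\EndIf
\EndFor
\EndFor
\State \textbf{return} $\xb$, computed from the final intervals
\end{algorithmic}
\end{algorithm}

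A row that has been read waits until its width is far below the noise in that reading, and is then tested. If it fails, it is corrupted and is removed. If it passes, its corruption was too small to affect the reading, so the row can be used again. A row on which a sweep makes no progress sleeps for a while, which limits its chances of being read at any one width.

Narrowing decreases $h_i$, because $w_i\le\sqrt m\,h_i$. Hence widths never increase. The same inequality shows that narrowing row $i$ divides $w_i$ by at least $M$.

\subsection{Main Results}

Lemma~\ref{lem:fresh} shows that reuse preserves the randomness of the corruptions. Lemmas~\ref{lem:kacz} and~\ref{lem:dens} bound the number of rows that one sweep leaves unfinished, and Lemma~\ref{lem:count} combines the rounds. All proofs are in the appendix.

The lemmas concern an \emph{ideal run}, which differs from Method~\ref{main} in four ways.
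\begin{enumerate}
\item[(i)] Each test uses $|\epsilon_i|$ in place of $|b_i-\ai\xb|$.
\item[(ii)] If $|\epsilon_i|\le\rho_i/M$, reading row $i$ returns $\ai\xs+\rho_i\zeta$.
\item[(iii)] A new interval that is not correct is recentered at $\ai\xs$.
\item[(iv)] In the density sweep, estimates that violate \eqref{eq:acc} are replaced by $\ve z_\pi$ and $d_i$.
\end{enumerate}
Thus \eqref{eq:K} and \eqref{eq:acc} always hold in the ideal run. We will see that the two runs agree with high probability. The \emph{history} consists of all readings, test outcomes and random choices made so far, other than the variables $\zeta$.

Write $P_t$ for the set swept in round $t$, and $U_t$ for the set that the sweep returns. Call $i\in P_t$ \emph{loud} if $|\epsilon_i|>\rho_i$ in that round, and let $\lambda_t$ be the number of loud rows.

\begin{lemma}\label{lem:fresh}
At any step of a sweep in the ideal run, let $i\in P$ be a row not yet read in this sweep, and condition on the history. If $\ve b_C$ is $\delta$-uncertain, then each of the events $\epsilon_i>0$ and $\epsilon_i<0$ has probability at most $1-\delta$. If $\ve b_C$ is sign-symmetric, then the law of $\epsilon_i$ is symmetric.
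\end{lemma}

\begin{lemma}\label{lem:kacz}
Let $\ve b_C$ be $\delta$-uncertain. In round $t$ of the ideal run with the Kaczmarz sweep,
\[
\E|U_t|\le\frac{50}{\delta}\Big(2\,\E\lambda_t+\frac{mD}{N}\Big),
\]
and the probability that any interval is recentered is at most $Cm/M$.
\end{lemma}

\begin{lemma}\label{lem:dens}
Let $\ve b_C$ be sign-symmetric. In round $t$ of the ideal run with the density sweep, $\E|U_t\setminus I|\le Cm\sqrt{D/N}$, and the probability that any interval is recentered is at most $Cm/M$.
\end{lemma}

\begin{lemma}\label{lem:count}
Let $\mathcal T=\{t\le\tau:\ t+\low(t)>\tau\}$. In the ideal run with either sweep, we have $|\mathcal T|\le J$ and $\sum_{t\in\mathcal T}\lambda_t\le6s$, and the output satisfies
\[
\E\miss(\xb)\le2\,\E\sum_{t\in\mathcal T}|U_t\setminus I|+2(n+1)\ln M+7.
\]
\end{lemma}

We now state the guarantees for the actual method. It is not told $s$.

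\begin{theorem}\label{thm:one}
Let $A$ be any matrix of rank $n$ with unit rows, and let $\ve b_C$ be $\delta$-uncertain with at most $s$ nonzero entries. Method~\ref{main} with the Kaczmarz sweep uses $O(m^2n^2L)$ operations, and its output satisfies
\[
\E\miss(\xb)\le\frac{C}{\delta}\big(s+n\log^3(mL)\big).
\]
With probability at least $1-1/m$, every equation that it removes is corrupted.
\end{theorem}

\begin{theorem}\label{thm:two}
Let $A$ be any matrix of rank $n$ with unit rows, and let $\ve b_C$ be sign-symmetric, with any number of nonzero entries. Method~\ref{main} with the density sweep uses $\mathrm{poly}(m,L)$ operations, and its output satisfies
\[
\E\miss(\xb)\le C\sqrt{mn}\,\log^2(mL).
\]
With probability at least $1-1/m$, every equation that it removes is corrupted.
\end{theorem}

In general position, $n$ clean equations suffice to locate $\xs$. Let $\epsilon^*=\min_{i\in I}|\epsilon_i|$, so that $\epsilon^*/2$ is the detection horizon of \cite{HN}.

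\begin{corollary}\label{cor}
Suppose that every $n\times n$ submatrix of $A$ has least singular value at least a known $\sigma_*>0$. Given $\Delta>0$, define $L$ using $\xi=\Delta\sigma_*/n$. Assume that either
\begin{enumerate}
\item[(a)] $\ve b_C$ is $\delta$-uncertain and $s+n\log^4(mL)\le c\,\delta m$, or
\item[(b)] $\ve b_C$ is sign-symmetric and $m-s\ge C\sqrt{mn}\,\log^3(mL)$.
\end{enumerate}
Then with $\mathrm{poly}(m,L)$ operations one can find a point that is within $\Delta$ of $\xs$ with probability at least $1-1/m$. In that event, if $\Delta<\epsilon^*/2$, the corrupted equations are exactly those with residual larger than $\Delta$, and solving the others gives $\xs$.
\end{corollary}

The conditions (a) and (b) depend on $\sigma_*$ only through $\log\log(1/\sigma_*)$. If $A$ comes from normalizing a matrix of $\ell$-bit integers in general position, then Cramer's rule allows $\log(1/\sigma_*)=O(n(\ell+\log n))$.

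\section{Discussion}

\subsection{Implementation considerations}
With the Kaczmarz sweep, Method~\ref{main} handles one row at a time and stores $O(m+n^2)$ numbers. Each of its at most $T=mL$ rounds costs $O(mn^2)$ operations.

The density sweep is more expensive. After $K$ is mapped to the unit ball, $-\ln\pi$ is an explicit convex function with Lipschitz constant at most $M^4$. Such a density can be sampled in polynomial time to within any inverse polynomial total variation distance \cite{LV}. The variance of $\ai\ve z$ is at most $Cd_i^2$, by \eqref{eq:borell} below. Chebyshev's inequality then shows that $\mathrm{poly}(M)$ samples give \eqref{eq:acc}, if we take for $\ve x$ the sample mean and for $\sigma_i$ the sample mean absolute deviation times $3/2$.

The parameters were chosen to keep the proofs short. We report no experiments and make no claim about practical speed.

\subsection{Comparison to Existing Methods}
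No fixed reweighting of $\ell_1$ regression can give Corollary~\ref{cor}. Split the rows into $n$ equal blocks, and choose them in general position with the rows of block $j$ within $1/(4m)$ of the $j$th coordinate vector. Given weights $W_i>0$, scale the largest to $1$, and corrupt its block $j$ by independent uniform signs. If $\xs$ minimizes $\sum_iW_i|\ai\ve x-b_i|$, then varying the $j$th coordinate shows that
\[
\Big|\sum_{i\in I}W_i\epsilon_ia_{ij}\Big|\le\sum_{i\notin I}W_i|a_{ij}|\le\frac14 .
\]
Flipping the sign with weight $1$ changes the sum on the left by at least $3/2$. So this event has probability at most $1/2$, although only a $1/n$ fraction of the equations is corrupted. The example covers the radially isotropic weights of \cite{DPT}. Deleting one block can also leave an arbitrarily ill conditioned matrix, so the guarantees of \cite{HNRS,Ste} do not apply. On the other hand, the cited results allow the values to be chosen adversarially after the positions are known, which our models in general do not.

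With a fraction $\alpha$ of clean equations, condition (b) reads $m\ge Cn\log^6(mL)/\alpha^2$. Up to the logarithms, this matches the bound known for Gaussian matrices \cite{GL,dNS}, where there is statistical query evidence that the factor $\alpha^{-2}$ is needed by efficient algorithms \cite{DGK}. The result of \cite{dNS} for deterministic matrices requires a well-spread column space, and that \emph{each} equation have small error with probability at least $\alpha$. Theorem~\ref{thm:two} requires neither, but unlike \cite{dNS} it treats clean equations as exact.

\section{Conclusion}
For systems that are overdetermined by a polylogarithmic factor, general position and slightly random corruptions suffice for efficient recovery from a constant fraction of errors. The dependence between rounds can be controlled by reusing an equation only when its earlier use is known to have revealed nothing about its corruption. We do not know whether the factor $1/\delta$ in Theorem~\ref{thm:one} can be improved, and our results say nothing when $m=O(n)$.

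\appendix
\section{Proofs of Main Results}

The number of rounds $\tau$ is independent of everything else, so we may imagine that all $T$ rounds are performed and the state after round $\tau$ is reported. In the same way, when analyzing one sweep we let it run for $N$ steps and report its state after the independent uniform step $k$.

\begin{proof}[Proof of Lemma~\ref{lem:fresh}]
The ideal run depends on $\epsilon_i$ only through the tests and readings of row $i$. This row has passed all its tests, including one in the current round. Let $\theta_i$ be the smallest of their thresholds.

Suppose that the row was read in an earlier round, with width $w$ and noise level $\rho=w/M^4$. Its current width is at most $w/M^7$, so $\theta_i\le2w/M^6\le\rho/M$. By (ii), the law of that reading is the same for all values of $\epsilon_i$ in $[-\theta_i,\theta_i]$.

Thus, for fixed $\epsilon_{-i}$, the likelihood of the history is constant in $\epsilon_i$ on $[-\theta_i,\theta_i]$, and zero elsewhere. By Bayes' rule, the law of $\epsilon_i$ given the history and $\epsilon_{-i}$ is its law given $\epsilon_{-i}$, conditioned to lie in this interval. By right continuity, \eqref{eq:unc} holds almost surely for all $\theta$ at once, so each sign has probability at most $1-\delta$. In the sign-symmetric case the conditioned law is symmetric. Averaging over $\epsilon_{-i}$ preserves both conclusions.
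\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kacz}]
We use the potential
\[
\Phi=\ln\det\Sigma^{-1}-\|\ve x-\xs\|_{\Sigma^{-1}}^2 .
\]
Its initial value satisfies $\Phi_0\ge\ln\det H-1$, by \eqref{eq:K}. By the Sherman--Morrison formula, an accepted step adds $\eta\,\ve a_i\ai/\sigma_i^2$ to $\Sigma^{-1}$, and a rejected step subtracts $\frac12\ve a_i\ai/\sigma_i^2$. A row is read only when $\sigma_i>w_i/M^3$, and $\ve a_i\ai\preceq w_i^2H$. Hence $\Sigma^{-1}\preceq(1+NM^6)H\preceq M^7H$ throughout the sweep, and so
\begin{equation}\label{eq:upper}
\Phi-\Phi_0\le D-\|\ve x-\xs\|_{\Sigma^{-1}}^2 .
\end{equation}

Consider a step that reads row $i$, and put $p=\ai(\xs-\ve x)/\sigma_i$. If the step accepts and produces $\ve x',\Sigma'$, then completing the square gives
\[
\|\xs-\ve x\|^2_{\Sigma^{-1}}+\eta(q-p)^2=\|\xs-\ve x'\|^2_{(\Sigma')^{-1}}+\frac{\eta}{1+\eta}q^2 .
\]
With the matrix determinant lemma, the change in potential is therefore
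\[
\Phi'-\Phi\ge\ln(1+\eta)-\eta(q-p)^2\quad\text{(accept)},\qquad
\Phi'-\Phi=\tfrac12p^2-\ln2\quad\text{(reject)}.
\]
The number $p$ is determined by the history and $i$. There are two cases.

\emph{Case $|p|\le3$.} If $i$ is not loud, then $|q-p|\le2\rho_i/\sigma_i\le2/M$. Acceptance then gains at least $\eta/2$. Rejection implies $|p|\ge1.9$, and gains at least $1$. If $i$ is loud, acceptance loses at most $25\eta\le1$, and rejection loses at most $\ln2$. In all of these situations,
\[
\Phi'-\Phi\ge\eta/2-2\cdot\mathbf 1\{i\text{ is loud}\}.
\]

\emph{Case $|p|>3$.} Unless $\epsilon_i$ has the sign opposite to $p$, we have $|q|\ge|p|-1/M>2$. By Lemma~\ref{lem:fresh}, the step rejects with probability at least $\delta$. Rejection gains at least $0.4p^2$, and acceptance loses at most $\eta(|p|+2)^2\le3\eta p^2$. The expected gain is at least $(0.4\delta-3\eta)p^2=7\eta p^2\ge\eta/2$.

Let $\Phi_j$ and $U^{(j)}$ be the values after $j$ steps. Averaging over the row drawn gives
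\begin{equation}\label{eq:drift}
\E[\Phi_{j+1}-\Phi_j]\ge\frac1m\Big(\frac\eta2\,\E|U^{(j)}|-2\,\E\lambda_t\Big).
\end{equation}
By \eqref{eq:upper}, the left sides sum over $j<N$ to at most $D$. Since $\E|U_t|=\frac1N\sum_{j<N}\E|U^{(j)}|$, the first claim follows.

The right side of \eqref{eq:drift} is at least $-2$. So by \eqref{eq:upper} the returned state satisfies $\E\|\ve x-\xs\|^2_{\Sigma^{-1}}\le D+2N\le3m$. By Markov's inequality and Cauchy--Schwarz, with probability at least $1-3m/M^2$,
\begin{equation}\label{eq:valid}
|\ai(\ve x-\xs)|\le M\sigma_i\qquad\text{for all } i.
\end{equation}
A narrowed row has $M\sigma_i\le M^2\rho_i=w_i/M^2$, so \eqref{eq:valid} makes every new interval correct.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dens}]
We use two standard facts (see \cite{LV}). Linear images of a log-concave law are log-concave, and a real log-concave variable $Y$ with $\E|Y|\le1$ satisfies
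\begin{equation}\label{eq:borell}
\E\exp(|Y|/C)\le2 .
\end{equation}

Write $\pi\propto e^{-V}$ on $K$. The function $V$ is convex, and each update adds a term that varies by at most $2\eta w_i/\sigma_i\le2M^3$ on $K$. So $V$ varies by at most $M^4$. For any $\ve z\in K$, convexity gives $V\le V(\ve z)+1$ on $\ve z+M^{-4}(K-\ve z)$. Integrating over this set yields
\begin{equation}\label{eq:sup}
\pi(\ve z)\vol K\le eM^{4n}\le e^D .
\end{equation}
The potential $\Psi=\ln(\pi(\xs)\vol K)$ therefore starts at $0$ and never exceeds $D$.

Consider a step that reads $y$ from row $i$, and let $f(\ve z)=|y-\ai\ve z|/\sigma_i$. The variable $Y=\ai(\ve z-\ve z_\pi)/\sigma_i$ has $\E_\pi|Y|\le1$, and $|f-\E_\pi f|\le|Y|+1$. Since $\eta$ is small, \eqref{eq:borell} gives $\ln\E_\pi e^{-\eta f}\le-\eta\,\E_\pi f+C\eta^2$. By \eqref{eq:ew},
\[
\Psi'-\Psi\ge\eta\big(\E_\pi f-f(\xs)\big)-C\eta^2 .
\]
By Lemma~\ref{lem:fresh}, the error $\nu=y-\ai\xs$ is symmetric given the history. For all real $u$ we have $\frac12(|\nu-u|+|\nu+u|)-|\nu|=(|u|-|\nu|)_+$. Hence $\E_\pi f-f(\xs)$ has the same conditional expectation as
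\[
\E_\pi\big(|\ai(\ve z-\xs)|-|\nu|\big)_+/\sigma_i .
\]
This quantity is nonnegative. If $i\notin I$, it is at least $1/5$, because $|\nu|\le\rho_i<\sigma_i/M$ and $\E_\pi|\ai(\ve z-\xs)|\ge d_i/2\ge\sigma_i/4$. Thus
\[
\E[\Psi_{j+1}-\Psi_j]\ge\frac{\eta}{5m}\,\E|U^{(j)}\setminus I|-C\eta^2 .
\]
Summing over $j<N$, and using $\Psi\le D=\eta^2N$, proves the first claim.

For the returned state, put $G=D-\Psi\ge0$. The last display gives $\E G\le CD$, and \eqref{eq:sup} gives $\pi(\xs)\ge e^{-G}\pi(\ve z)$ for all $\ve z$. Let $\gamma=1/(2n+G)\le1/2$, let $\ve z\sim\pi$, and set $\ve z'=(1-\gamma)\ve z+\gamma\xs$. By log-concavity, $\pi(\ve z')\ge e^{-\gamma G}\pi(\ve z)$. So the density of $\ve z'$ is at most $(1-\gamma)^{-n}e^{\gamma G}\pi\le e\pi$, and
\[
\gamma\,|\ai(\xs-\ve z_\pi)|=\big|\E\,\ai(\ve z'-\ve z_\pi)\big|\le e\,d_i .
\]
With \eqref{eq:acc}, this gives $|\ai(\ve x-\xs)|\le(1+e(2n+G))\sigma_i$ for all $i$. By Markov's inequality, \eqref{eq:valid} fails with probability at most $CD/M\le Cm/M$.
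\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Write $w_i^{(t)}$ for the width in round $t$, and $w_i=w_i^{(\tau+1)}$ for the final width. Call round $t$ a \emph{visit} of row $i$ if $i\in P_t$, and call the visit \emph{productive} if $i\notin U_t$. We record two facts.
\begin{enumerate}
\item[(F1)] After a productive visit in round $t$, every later visit has width at most $w_i^{(t)}/M$. Indeed, the row was either narrowed or given the cap $w_i^{(t)}/M^7$.
\item[(F2)] Cut the sequence of visits of a row after each productive visit. Then each block has at most $J$ visits. Indeed, after an unproductive visit in round $t$, the next visit, if there is one, is in round $t+\low(t)$. This round has a larger value of $\low$, and $\low$ takes $J$ values on $[T]$.
\end{enumerate}

For each power of two $2^j$, at most one odd multiple of $2^j$ lies in $(\tau-2^j,\tau]$. Hence $|\mathcal T|\le J$. A loud row is corrupted and has passed its test, so
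\[
|\epsilon_i|/(2M)\le w_i^{(t)}<M^4|\epsilon_i|.
\]
A row with an unproductive visit in $\mathcal T$ has no further visit up to round $\tau$. By (F1), its widths at successive visits in $\mathcal T$ therefore drop by factors of at least $M$. So each corrupted row is loud in at most six rounds of $\mathcal T$, and $\sum_{t\in\mathcal T}\lambda_t\le6s$.

Now let $\ve v=\xb-\xs$ be the final error, and let $B=\{i\notin I:|\ai\ve v|>\xi\}$, so that $|B|=\miss(\xb)$. Rows in $B$ are never removed, and they have $w_i>\xi$ by \eqref{eq:K}. We divide them into three classes according to their state after round $\tau$.

\emph{Sleeping rows.} A row with $\mathrm{wake}_i>\tau$ lies in $U_t$ for some $t\in\mathcal T$. So $B$ contains at most $\sum_{t\in\mathcal T}|U_t\setminus I|$ such rows.

\emph{Returning rows.} Suppose that $i\in B$ has $\mathrm{wake}_i\le\tau$ and $w_i\le\mathrm{cap}_i$. Either it was narrowed in round $\tau$, or $w_i^{(\tau+1)}\le\mathrm{cap}_i<w_i^{(\tau)}$. Over all values of $\tau$, each productive visit causes at most one such event. Widths at visits lie in $(\xi,\sqrt mR]$, so by (F1) a row has at most $3L$ productive visits. Since $\tau$ is uniform on $[mL]$, the expected number of returning rows is at most $3$.

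\emph{Waiting rows.} The remaining rows of $B$ have $w_i>\mathrm{cap}_i$. Each was read in a round $t\le\tau$ with $w_i^{(t)}<M^7w_i$. We claim that, with probability at least $1-1/M$, their number is at most
\begin{equation}\label{eq:wait}
|B|/2+(n+1)\ln M .
\end{equation}
Adding the three classes and rearranging then proves the lemma, since the exceptional event contributes at most $m/M\le1$.

To prove the claim, condition on $\ve b_C$ and $\tau$. The rows drawn in the sweeps remain uniform. The set $B$ and the final widths depend on these draws, so we first show that they have few possible coarse descriptions.

Let $H$ be the final matrix. If $\ve g$ is Gaussian with covariance $H^{-1}$, then each $\ai\ve g/w_i$ is standard normal. A union bound gives a vector $\ve g$ with $w_i/(2m)\le|\ai\ve g|\le2mw_i$ for all $i$. Let $u_i$ be the smallest number of the form $2^j\xi$, with integer $j\ge0$, that is at least $2m|\ai\ve g|$. Then
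\[
w_i\le u_i\le Mw_i\qquad\text{for } i\in B,
\]
and only exponents $j\le L+\log M$ occur. The set $B$ is determined by the position of $\ve v$ relative to $2m$ fixed halfspaces. The vector $\ve u$ is determined by the position of $\ve g$ relative to at most $2m(L+\log M+1)$ fixed halfspaces. Any $r$ halfspaces in $\R^n$ produce at most $(r+1)^n$ membership patterns. Hence $(B,\ve u)$ lies in a fixed family of at most $M^n$ pairs.

For a fixed pair $(B',\ve u')$ in this family, let
\[
Q_t=\{i\in B'\cap P_t:\ w_i^{(t)}\le M^7u_i'\},
\]
and let $X$ count the steps, in rounds $t\le\tau$, whose drawn row lies in $Q_t$. Each step of round $t$ is counted with conditional probability $|Q_t|/m$. Since $1+(e-1)x\le e^{2x}$ for $x\ge0$, the exponential of the count minus twice the sum of these probabilities is a supermartingale. A round has at most $N$ steps. By Markov's inequality and a union bound, with probability at least $1-1/M$, every pair in the family satisfies
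\[
X\le\frac{2N}{m}\sum_{t\le\tau}|Q_t|+(n+1)\ln M .
\]

Apply this to the actual pair $(B,\ve u)$. Every waiting row of $B$ is counted by $X$. A row $i\in B$ lies in $Q_t$ only at visits with width in $[w_i,M^8w_i]$. By (F1) these visits meet at most nine blocks, so by (F2) there are at most $9J$ of them. Thus $\sum_t|Q_t|\le9J|B|$, and $N\le m/(36J)$ gives \eqref{eq:wait}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:two}]
Couple the actual and ideal runs, with the same $\ve b_C$, until they first differ. By \eqref{eq:K}, the two quantities tested in (i) differ by at most $w_i$. The threshold is uniform on an interval of length $Mw_i$, so the outcomes differ with probability at most $1/M$. The two readings in (ii) have total variation distance at most $1/(2M)$, and we couple them optimally. A replacement in (iv) has probability at most $1/M$. There are at most $m$ operations of each of these types per round. By Lemma~\ref{lem:kacz} or~\ref{lem:dens}, rule (iii) is invoked in a given round with probability at most $Cm/M$.

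The runs therefore differ with probability at most $CmT/M\le1/m$. This changes $\E\miss(\xb)$ by at most $1$. It also proves the claim about removal, since the ideal run removes no clean equation.

For Theorem~\ref{thm:one}, Lemmas~\ref{lem:kacz} and~\ref{lem:count} and the independence of $\tau$ give
\[
\E\miss(\xb)\le\frac{100}{\delta}\Big(12s+\frac{JmD}{N}\Big)+2(n+1)\ln M+8 .
\]
For Theorem~\ref{thm:two}, Lemmas~\ref{lem:dens} and~\ref{lem:count} give
\[
\E\miss(\xb)\le CJm\sqrt{D/N}+2(n+1)\ln M+8 .
\]
The stated bounds follow from $m/N\le72J$, $J\le C\log(mL)$ and $D\le Cn\log(mL)$. The operation counts were given in Section~3.1.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Assign each row independently and uniformly to one of $r=\lceil8\ln(2m)\rceil$ groups. Under either assumption, $(m-s)/r\ge\max\{4n,C\log m\}$. By Chernoff's bound, with probability at least $1-1/(2m)$, every group has at most $2m/r$ rows, at least $(m-s)/(2r)$ clean rows, and at most $2s/r+C\log m$ corrupted rows.

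Condition on the partition and on this event. The event only bounds the number of corruptions in each group from above. Given $\epsilon_{-i}$, it therefore either leaves the law of $\epsilon_i$ unchanged or forces $\epsilon_i=0$. So $\ve b_C$ remains $\delta$-uncertain, or sign-symmetric. The same holds for its restriction to one group, conditionally on the other groups.

Run Method~\ref{main} separately on each group. By Theorem~\ref{thm:one} or~\ref{thm:two}, the conditional expectation of the number of misses in a group is at most
\[
\frac{C}{\delta r}\big(s+n\log^4(mL)\big)\quad\text{in case (a)},\qquad
\frac{C}{r}\sqrt{mn}\,\log^3(mL)\quad\text{in case (b)}.
\]
For suitable constants in (a) and (b), this is at most $(m-s)/(16r)$. By Markov's inequality, with conditional probability at least $3/4$ the output satisfies at least $(m-s)/(4r)\ge n$ clean equations to within $\xi$. It is then within $\sqrt n\,\xi/\sigma_*$ of $\xs$.

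By the Azuma--Hoeffding inequality, more than half of the groups succeed, except with probability $e^{-r/8}\le1/(2m)$. The coordinatewise median of the outputs is then within $n\xi/\sigma_*=\Delta$ of $\xs$. At this point, clean equations have residual at most $\Delta$, and corrupted equations have residual at least $\epsilon^*-\Delta$. The last assertion follows, as in \cite[Lemma~1]{HN}.
\end{proof}

\end{document}
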